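\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\UER}{\mathrm{UER}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\tn}{\tilde n}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{A Short Proof of State Evolution for \\ Coded Many-User Multiple Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study approximate message passing (AMP) decoding of coded CDMA over the Gaussian multiple-access channel, with the number of users proportional to the block length. Liu, Hsieh and Venkataramanan found the limiting user and bit error rates of this decoder, for i.i.d.\ and spatially coupled Gaussian designs, by appealing to general state evolution theorems. We give a short, self-contained proof. The decoder's residuals lie in a subspace of fixed dimension, on which the transposed design acts as a known term plus one Gaussian matrix. State evolution then reduces to a law of large numbers and one application of Stein's identity. The outer code, the base matrix and the number of iterations are fixed, and state evolution is initialized with the second moment matrix of a codeword. The denoisers may be any Lipschitz functions and the hard decisions any Borel functions.
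\end{abstract}

\section{Introduction}
We consider the Gaussian multiple-access channel
\[
y=\sum_{\ell=1}^L c_\ell+\varepsilon\in\reals^n,\qquad \varepsilon\sim\normal(0,\sigma^2I),
\]
in the many-user regime \cite{Pol17}, where $L/n\to\mu>0$ and each user has a fixed payload. In the coded CDMA scheme of Liu, Hsieh and Venkataramanan \cite{LHV}, a user protects its bits with a linear code and spreads the result with a random signature sequence. The receiver runs a matrix-valued form of approximate message passing (AMP) \cite{DMM09}, whose denoiser can exploit the code.

The main results of \cite{LHV} are exact formulas for the limiting error rates after each iteration, for i.i.d.\ and for spatially coupled Gaussian signatures. They rest on \emph{state evolution}: the input to the denoiser behaves like a codeword in Gaussian noise of known covariance. The proofs in \cite{LHV} quote this fact from \cite{BM11,FVRS22,LCV}, and then pass from Lipschitz test functions to error indicators. Nearly all of the work therefore lies in the quoted theorems. This paper proves the formulas directly.

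\subsection{Main contributions}
We prove both theorems of \cite{LHV} (Theorems \ref{thm:iid} and \ref{thm:sc} below, with the initialization discussed in Remark \ref{rem:init}) by one argument that uses no result from AMP theory.

Here is the idea for an i.i.d.\ design $A$ with $m$ rows. Append the channel noise to $A$ as extra columns and rescale, to get a standard Gaussian matrix $M$. The residual of the decoder then satisfies $Z^t=MF^t+Z^{t-1}B^{t-1}$, where $F^t$ records the current estimation error and $B^{t-1}$ is the coefficient of the memory term. This recursion is \emph{linear} in the residuals. So if $P$ is an orthonormal basis containing the columns of all the $F^t$ in its span, and $V$ is an orthonormal basis for the range of $MP$, then $Z^t=\sqrt m\,V\zeta^t$ for a matrix $\zeta^t$ of fixed size. Bartlett's decomposition gives $M^\top V\approx\sqrt m\,P+\Xi$ with $\Xi$ standard Gaussian. Hence
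\[
\zeta^t\approx P^\top F^t+\big(m^{-1/2}\,\Xi^\top F^t+\zeta^{t-1}B^{t-1}\big).
\]
The bracket vanishes by Stein's identity. It follows that the effective noise is close to $\Xi\zeta^t$, and that $(\zeta^t)^\top\zeta^t$ is close to $(F^t)^\top F^t$. This is state evolution. The dependence of $\zeta^t$ on $\Xi$ is harmless, since the empirical distribution of the rows of $\Xi$ converges.

The resulting induction (Section \ref{sec:induction}) involves only the covariance at the current iteration. It inverts no Gram matrix of past iterates, so it needs no non-degeneracy assumption or perturbation argument. It also needs no bound on the norm of $A$. Spatial coupling only adds a sum over row blocks.

Sections \ref{sec:bartlett} and \ref{sec:induction} form a complete proof when the Jacobians of the denoisers and the decision rules are continuous almost everywhere. The earlier proof relies on such conditions too. The two Lipschitz approximations in \cite{LHV} converge to the indicators of the closure and the interior of a decision region, and \cite{FVRS22} assumes that the derivative of the denoiser is continuous almost everywhere. Since the theorems in \cite{LHV} are stated without these conditions, we remove them in Section \ref{sec:borel}.

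\subsection{Related work}
\paragraph*{Conditioning proofs}
The standard route to state evolution is Bolthausen's conditioning method \cite{Bol14}, developed for AMP by Bayati and Montanari \cite{BM11}; see \cite{FVRS22} for an exposition. It tracks the iterates on both sides of the matrix and their correlations across all iterations. Javanmard and Montanari \cite{JM13} extended it to matrix iterates, treating degenerate cases by perturbation. The spatially coupled result used in \cite{LHV} is obtained in \cite{LCV} by a reduction to an abstract matrix-valued AMP recursion. We also condition, but only inside Lemma \ref{lem:bartlett}, which does not refer to the decoder.

\paragraph*{Explicit Gaussian representations}
The closest work is that of Li and Wei \cite{LW24}. They write the AMP iterates for a linear model as combinations of independent Gaussian vectors, with random coefficients of known norm, and we use the same idea. They work with two Gaussian families and vector iterates, and aim at non-asymptotic bounds. Lu's Householder dice \cite{Lu21} gives a related representation, which \c{C}akmak et al.\ \cite{CGOC} apply to a matrix-valued AMP with deterministic memory coefficients.

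The simplest general proof we know is due to Reeves \cite{Ree25}. It couples the iterates for a symmetric Gaussian matrix to a comparison process and applies a stability bound. Its error bounds assume deterministic memory coefficients and a positive definite covariance across iterations. To deduce the present theorems from it, one would have to remove these two restrictions and embed the spatially coupled matrix recursion in the symmetric one. Our proof needs none of these steps. In return, it is specific to a linear residual update and gives no rates.

Lemma \ref{lem:bartlett} is a version of a known fact. It is Bartlett's decomposition \cite{Bar33} along adaptively chosen directions, as used for query lower bounds in \cite{BHSW20,ACKHMM}.

\paragraph*{Discontinuous test functions}
Yang \cite{Yang20} proves limit theorems for measurable test functions. When the recursion has data-dependent coefficients, these require a rank stability assumption. Step 2 of Section \ref{sec:borel} proves a property of this kind for the present decoder. Denoisers with jumps, which we do not consider, are treated in \cite{RTA26}.

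\subsection{Notation}
Let $[L]=\{1,\dots,L\}$. Vectors indexed by a user $\ell$, such as $x_\ell$, are rows, with the exception of signatures and channel inputs. Matrix norms are Frobenius norms, and $o(\cdot)$ refers to the norm as $L\to\infty$. A \emph{standard Gaussian} matrix has i.i.d.\ $\normal(0,1)$ entries. For a Lipschitz map $\eta:\reals^d\to\reals^d$, the Jacobian $\eta'=(\partial\eta_j/\partial s_{j'})_{j,j'}$ exists almost everywhere by Rademacher's theorem. We set it to zero elsewhere, so it is bounded and Borel.

\section{Concatenated coding scheme}
User $\ell$ encodes $k$ bits with a binary linear code that has a $d\times k$ generator matrix $G$. Replacing each code bit $b$ by $(-1)^b\sqrt E$ gives a codeword $x_\ell\in\{\pm\sqrt E\}^d$. The user has a signature $a_\ell\in\reals^{\tn}$, where $\tn=n/d$, and sends the $n$ entries of the outer product $a_\ell x_\ell$. Let $A$ have columns $a_\ell$ and let $X$ have rows $x_\ell$. The receiver sees
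\[
Y=AX+\mc E\in\reals^{\tn\times d}.
\]

\subsection{Assumptions}\label{sec:assumptions}
The messages are independent and uniform. Thus the rows of $X$ are i.i.d.\ copies of a vector $\bar x$ that is uniform on the finite set $\mc X$ of codewords. The noise $\mc E$ has i.i.d.\ $\normal(0,\sigma^2)$ entries with $\sigma>0$, and $A,X,\mc E$ are independent. Limits are taken as $L\to\infty$ with $L/n\to\mu\in(0,\infty)$. The code, the energy $E$, the noise variance, the denoisers and the decision rules do not change with $L$. Nothing is assumed about the joint law of systems of different sizes.

\section{AMP decoder for i.i.d.\ design}
Let $A$ have i.i.d.\ $\normal(0,1/\tn)$ entries. Given denoisers $\eta_t:\reals^d\to\reals^d$, applied to each row, the decoder starts from $X^0=0$ and $Z^{-1}=0$ and iterates
\begin{equation}\label{eq:amp_iid}
Z^t=Y-AX^t+\frac1{\tn}Z^{t-1}\sum_{\ell=1}^L\eta_{t-1}'(s_\ell^{t-1})^\top,\qquad
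S^t=X^t+A^\top Z^t,\qquad X^{t+1}=\eta_t(S^t).
\end{equation}
Here $s^t_\ell$ is row $\ell$ of $S^t$. A decision rule $h_t:\reals^d\to\reals^d$ gives estimates $\hat x_\ell^{t+1}=h_t(s_\ell^t)$, whose user and bit error rates are
\[
\UER=\frac1L\sum_{\ell=1}^L\ind\{\hat x_\ell^{t+1}\ne x_\ell\},\qquad
\BER=\frac1{Ld}\sum_{\ell=1}^L\sum_{j=1}^d\ind\{\hat x_{\ell,j}^{t+1}\ne x_{\ell,j}\}.
\]

\paragraph{State evolution}
With $g^t\sim\normal(0,\Sigma^t)$ independent of $\bar x$, define
\[
\Sigma^0=\sigma^2I+d\mu\,\E[\bar x^\top\bar x],\qquad
\Sigma^{t+1}=\sigma^2I+d\mu\,\E\big[(\bar x-\eta_t(\bar x+g^t))^\top(\bar x-\eta_t(\bar x+g^t))\big].
\]

\begin{thm}[{Error rates with i.i.d.\ design; \cite[Theorem 1]{LHV}}]\label{thm:iid}
Under the assumptions of Section \ref{sec:assumptions}, run \eqref{eq:amp_iid} with an i.i.d.\ Gaussian design, Lipschitz denoisers $\eta_t$ and Borel decision rules $h_t$. For every fixed $t\ge0$, almost surely,
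\[
\UER\to\prob\big(h_t(\bar x+g^t)\ne\bar x\big),\qquad
\BER\to\frac1d\sum_{j=1}^d\prob\big([h_t(\bar x+g^t)]_j\ne\bar x_j\big).
\]
\end{thm}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

\begin{rem}\label{rem:init}
In \cite{LHV}, the initialization has $E\cdot I$ in place of $\E[\bar x^\top\bar x]$. The two are equal exactly when the rows of $G$ are distinct, because $\E[\bar x_j\bar x_{j'}]$ is $E$ if rows $j$ and $j'$ agree and is zero otherwise. For other codes the second moment matrix is needed. For example, with the repetition code of length two, the sum of the two entries of $g^0$ has variance $2\sigma^2+8\mu E$ rather than $2\sigma^2+4\mu E$. The same remark applies to $\Psi_c^0$ below.
\end{rem}

\section{Spatially coupled design and AMP decoder}
Fix a base matrix $W\in\reals_+^{\R\times\C}$ whose columns each sum to one. Split the users into $\C$ equal blocks $\mc L_1,\dots,\mc L_\C$, and write $\langle\cdot\rangle_c$ for the average over $\ell\in\mc L_c$. Split the rows of $A$ into $\R$ blocks $A_1,\dots,A_\R$ of $m=\tn/\R$ rows each, and split $Y,\mc E,Z^t$ in the same way. The entries of $A$ are independent, and those in column $\ell\in\mc L_c$ of $A_r$ are $\normal(0,W_{rc}/m)$. Put
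\[
\kappa_L=\frac{L}{\C m},\qquad \kappa=\lim\kappa_L=d\mu\,\frac{\R}{\C}.
\]

\paragraph{State evolution}
Start from $\Psi_c^0=\E[\bar x^\top\bar x]$. With $g_c^t\sim\normal(0,T_c^t)$ independent of $\bar x$, define
\begin{gather*}
\Phi_r^t=\sigma^2I+\kappa\sum_cW_{rc}\Psi_c^t,\qquad
T_c^t=\Big[\sum_rW_{rc}(\Phi_r^t)^{-1}\Big]^{-1},\\
\Psi_c^{t+1}=\E\big[(\bar x-\eta_{t,c}(\bar x+g_c^t))^\top(\bar x-\eta_{t,c}(\bar x+g_c^t))\big].
\end{gather*}
Both $\Phi_r^t$ and $T_c^t$ are positive definite. The weights $Q_{rc}^t=(\Phi_r^t)^{-1}T_c^t$ satisfy
\begin{equation}\label{eq:Q}
\sum_rW_{rc}Q_{rc}^t=I,\qquad \sum_rW_{rc}(Q_{rc}^t)^\top\Phi_r^tQ_{rc}^t=T_c^t.
\end{equation}

\paragraph{Decoder}
Block $c$ uses its own denoiser $\eta_{t,c}$ and decision rule $h_{t,c}$. From $X^0=0$ and $Z^{-1}=0$, the decoder computes, for $r\in[\R]$ and $\ell\in\mc L_c$,
\begin{align}
Z_r^t&=Y_r-A_rX^t+Z_r^{t-1}B_r^{t-1},&
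B_r^t&=\kappa\sum_cW_{rc}Q_{rc}^t\big\langle\eta_{t,c}'(s_\ell^t)\big\rangle_c^\top,\label{eq:amp_Z}\\
s_\ell^t&=x_\ell^t+\sum_r(A_r^\top Z_r^t)_\ell\,Q_{rc}^t,&
x_\ell^{t+1}&=\eta_{t,c}(s_\ell^t),\label{eq:amp_S}
\end{align}
where $(\cdot)_\ell$ denotes row $\ell$. The estimates are $\hat x_\ell^{t+1}=h_{t,c}(s_\ell^t)$.

\begin{thm}[{Error rates with spatially coupled design; \cite[Theorem 2]{LHV}}]\label{thm:sc}
Under the assumptions of Section \ref{sec:assumptions}, run \eqref{eq:amp_Z}--\eqref{eq:amp_S} with the Gaussian design above, Lipschitz denoisers $\eta_{t,c}$ and Borel decision rules $h_{t,c}$. For every fixed $t\ge0$, almost surely,
\[
\UER\to\frac1\C\sum_{c=1}^\C\prob\big(h_{t,c}(\bar x+g_c^t)\ne\bar x\big),\qquad
\BER\to\frac1{\C d}\sum_{c=1}^\C\sum_{j=1}^d\prob\big([h_{t,c}(\bar x+g_c^t)]_j\ne\bar x_j\big).
\]
\end{thm}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

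\section{Proofs of theorems}\label{sec:proofs}
If $\R=\C=1$, then $Q^t_{11}=I$ and $T_1^t=\Sigma^t$, and \eqref{eq:amp_iid} is \eqref{eq:amp_Z}--\eqref{eq:amp_S} with the prefactor $\kappa_L$ in place of $\kappa$. We allow either prefactor in $B_r^t$. Both theorems then follow by applying the next result to $\ind\{h_{t,c}(s)\ne x\}$ and $\ind\{[h_{t,c}(s)]_j\ne x_j\}$ and averaging.

\begin{prop}\label{prop:se}
In the setting of Theorem \ref{thm:sc}, for every $t\ge0$, $c\in[\C]$ and bounded Borel $\varphi:\mc X\times\reals^d\to\reals$, almost surely,
\begin{equation}\label{eq:se}
\big\langle\varphi(x_\ell,s_\ell^t)\big\rangle_c\to\E\,\varphi(\bar x,\bar x+g_c^t).
\end{equation}
\end{prop}

Within a block of users, we write $w_\ell\Rightarrow\bar w$ if the empirical distribution of the vectors $w_\ell$ converges to the law of $\bar w$, weakly and in second moment. This is equivalent to convergence in the quadratic Wasserstein distance, and to convergence of the averages of all continuous functions of at most quadratic growth \cite[Definition 6.8 and Theorem 6.9]{Vil09}. In particular, it is preserved by Lipschitz maps, and by adding errors whose mean square tends to zero.

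We also use Stein's identity. If $\xi$ is a standard Gaussian row vector, $\Gamma$ is a fixed matrix with $d$ columns and rank $d$, and $\eta$ is Lipschitz, then integration by parts gives
\begin{equation}\label{eq:stein}
\E[\xi^\top\eta(x+\xi\Gamma)]=\Gamma\,\E[\eta'(x+\xi\Gamma)]^\top.
\end{equation}

\subsection{Bartlett's decomposition along adaptive directions}\label{sec:bartlett}
Let $M_1,\dots,M_\R$ be standard Gaussian $m\times N$ matrices, independent of each other and of $X$, and let $K\le\min(m,N)$. We probe them in $K$ rounds. In round $i$, for each $r$, we choose a unit vector $p_{r,i}\in\reals^N$ orthogonal to $p_{r,1},\dots,p_{r,i-1}$, and observe
\[
M_rp_{r,i}\quad\text{and}\quad M_r^\top v_{r,i}.
\]
Here $v_{r,1},v_{r,2},\dots$ is the Gram--Schmidt orthonormalization of $M_rp_{r,1},M_rp_{r,2},\dots$. The choices in a round may be any measurable function of $X$ and of all observations from earlier rounds. Let $\Pi_{r,i}$ be the projection onto the orthogonal complement of $p_{r,1},\dots,p_{r,i}$.

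\begin{lem}\label{lem:bartlett}
After enlarging the probability space, we have
\begin{equation}\label{eq:bartlett}
M_r^\top v_{r,i}=\chi_{r,i}\,p_{r,i}+\Pi_{r,i}\gamma_{r,i}.
\end{equation}
Here $\chi_{r,i}=v_{r,i}^\top M_rp_{r,i}$ has the chi distribution with $m-i+1$ degrees of freedom. The vectors $\gamma_{1,i},\dots,\gamma_{\R,i}$ are i.i.d.\ $\normal(0,I_N)$, and are independent of the $\sigma$-field $\mc G_i$ generated by $X$, all $M_rp_{r,j}$ with $j\le i$, and all $\gamma_{r,j}$ with $j<i$.
\end{lem}

\begin{proof}
Let $\mc F_i$ be generated by $\mc G_i$ and $\gamma_{1,i},\dots,\gamma_{\R,i}$, with $\mc F_0=\sigma(X)$. By \eqref{eq:bartlett}, it will determine all observations up to round $i$. Let $\Pi'_{r,i}$ project onto the orthogonal complement of $v_{r,1},\dots,v_{r,i}$. We show by induction that, given $\mc F_i$, the matrices $\Pi'_{r,i}M_r\Pi_{r,i}$ are independent, and standard Gaussian as maps between the ranges of the two projections. This is clear for $i=0$. The step is the same for each $r$, so we omit that index.

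Condition on $\mc F_{i-1}$, which fixes $p_i$. The vector $\Pi'_{i-1}Mp_i=\chi_iv_i$ is standard Gaussian in dimension $m-i+1$, and is independent of $\Pi'_{i-1}M\Pi_i$. Conditioning on this vector as well amounts to conditioning on $\mc G_i$, because
\[
Mp_i=\chi_iv_i+\sum_{j<i}v_j(M^\top v_j)^\top p_i .
\]
Now $v_i$ is fixed, and $\Pi'_{i-1}M\Pi_i$ splits into the independent standard Gaussian parts $v_i^\top M\Pi_i$ and $\Pi_i'M\Pi_i$. The second part continues the induction. Define $\gamma_i$ as $\Pi_iM^\top v_i$ plus an independent standard Gaussian vector in the span of $p_1,\dots,p_i$. Finally, $v_i^\top Mp_j=0$ for $j<i$, which gives \eqref{eq:bartlett}.
\end{proof}

Let $P_r,V_r,\Xi_r$ have columns $p_{r,i},v_{r,i},\gamma_{r,i}$, for $i\in[K]$. The $\Xi_r$ are standard Gaussian matrices, independent of each other and of $X$. Column $i$ of $M_r^\top V_r-\sqrt m\,P_r-\Xi_r$ is
\[
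(\chi_{r,i}-\sqrt m)\,p_{r,i}-(I-\Pi_{r,i})\gamma_{r,i}.
\]
For fixed $K$ its norm has a bounded fourth moment, since $|\chi_{r,i}-\sqrt m|\le|\chi_{r,i}^2-m|/\sqrt m$ and $I-\Pi_{r,i}$ has rank $i$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\chi_{r,i}/\sqrt m\to1$ and
\begin{equation}\label{eq:key}
M_r^\top V_r=\sqrt m\,P_r+\Xi_r+o(\sqrt m).
\end{equation}

\subsection{Proof of Proposition \ref{prop:se}}\label{sec:induction}
\paragraph{The decoder in coordinates}
Fix a last iteration $t_*$, and put $K=(t_*+1)d$ and $N=L+d+K$. Let $D_r$ be the $L\times L$ diagonal matrix with entry $\sqrt{W_{rc}}$ at each $\ell\in\mc L_c$. Adding independent Gaussian entries where needed, we may write
\[
\big[\,A_r\ \ \mc E_r\ \ 0\,\big]=M_r\,\mathrm{diag}\big(m^{-1/2}D_r,\ \sigma I_d,\ 0_{K\times K}\big),
\]
with $M_1,\dots,M_\R$ as in Section \ref{sec:bartlett}. We call the last $K$ coordinates of $\reals^N$ \emph{spare}. Let $U^t=X-X^t$, with rows $u_\ell^t$. Then \eqref{eq:amp_Z} reads
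\begin{equation}\label{eq:Z}
Z_r^t=M_rF_r^t+Z_r^{t-1}B_r^{t-1},\qquad\text{where}\quad
F_r^t=\begin{bmatrix}m^{-1/2}D_rU^t\\ \sigma I_d\\ 0_{K\times d}\end{bmatrix}.
\end{equation}
Let $\Theta_r^t=A_r^\top Z_r^t-D_r^2U^t$, with rows $\theta^t_{r,\ell}$. By the first identity in \eqref{eq:Q}, \eqref{eq:amp_S} reads
\begin{equation}\label{eq:S}
s_\ell^t=x_\ell+\sum_r\theta_{r,\ell}^tQ_{rc}^t,\qquad u_\ell^{t+1}=x_\ell-\eta_{t,c}(s_\ell^t),\qquad \ell\in\mc L_c .
\end{equation}

List the columns of $F_r^0,\dots,F_r^{t_*}$ in order as $f_{r,1},\dots,f_{r,K}$, and orthonormalize them to get $p_{r,1},\dots,p_{r,K}$. If $f_{r,i}$ is already in the span of the earlier vectors, let $p_{r,i}$ be the $i$th spare coordinate vector. These choices are allowed in Lemma \ref{lem:bartlett}. Indeed, by induction on $t$ in \eqref{eq:Z}, the first $(t+1)d$ rounds determine $Z_r^t$, and its columns lie in the span of $v_{r,1},\dots,v_{r,(t+1)d}$. These rounds therefore also determine $M_r^\top Z_r^t$, and with it $S^t$, $B_r^t$ and $F_r^{t+1}$. We thus have
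\[
F_r^t=P_rP_r^\top F_r^t,\qquad Z_r^t=\sqrt m\,V_r\zeta_r^t\quad\text{for some }\zeta_r^t\in\reals^{K\times d}.
\]

Let $\xi_{r,\ell}$ be row $\ell$ of $\Xi_r$, and let $\xi_\ell=(\xi_{1,\ell},\dots,\xi_{\R,\ell})$. The pairs $(x_\ell,\xi_\ell)$ are i.i.d. So almost surely, in each block,
\begin{equation}\label{eq:lln}
(x_\ell,\xi_\ell)\Rightarrow(\bar x,\bar\xi),
\end{equation}
where $\bar\xi=(\bar\xi_1,\dots,\bar\xi_\R)$ is standard Gaussian and independent of $\bar x$. (Apply the fourth moment bound for i.i.d.\ averages and the Borel--Cantelli lemma to the squared norm and to a countable convergence-determining family of bounded functions.) In the same way, the last $d+K$ rows of $\Xi_r$ are $o(\sqrt m)$. We work on the event where these facts and \eqref{eq:key} hold.

The definition of $F_r^t$ gives the first identity below. The second holds whenever $F_r^t$ stays bounded, and comes from multiplying \eqref{eq:Z} by $m^{-1/2}V_r^\top$ and using \eqref{eq:key}:
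\begin{align}
(F_r^t)^\top F_r^t&=\sigma^2I+\kappa_L\sum_cW_{rc}\big\langle(u_\ell^t)^\top u_\ell^t\big\rangle_c,\label{eq:gram}\\
\zeta_r^t-P_r^\top F_r^t&=\kappa_L\sum_c\sqrt{W_{rc}}\,\big\langle\xi_{r,\ell}^\top u_\ell^t\big\rangle_c+\zeta_r^{t-1}B_r^{t-1}+o(1).\label{eq:zeta}
\end{align}

\paragraph{The induction}
We prove that, almost surely, for all $t\le t_*$,
\[
\mc H_t:\qquad (F_r^t)^\top F_r^t\to\Phi_r^t\quad\text{and}\quad\zeta_r^t-P_r^\top F_r^t\to0\qquad\text{for all }r,
\]
and we obtain \eqref{eq:se} along the way. Since $u_\ell^0=x_\ell$ and $\zeta_r^{-1}=0$, the statement $\mc H_0$ follows from \eqref{eq:lln}--\eqref{eq:zeta}. Suppose that $\mc H_0,\dots,\mc H_t$ hold.

\medskip\noindent\emph{(i) The effective noise is Gaussian.}
By $\mc H_t$, we have $P_r\zeta_r^t=F_r^t+o(1)$ and $(\zeta_r^t)^\top\zeta_r^t\to\Phi_r^t$. The matrix $A_r^\top Z_r^t$ is $D_r$ times the first $L$ rows of $M_r^\top V_r\zeta_r^t$, and by \eqref{eq:key},
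\[
M_r^\top V_r\zeta_r^t=\sqrt m\,F_r^t+\Xi_r\zeta_r^t+o(\sqrt m).
\]
The first term contributes exactly $D_r^2U^t$. Hence, for $\ell\in\mc L_c$,
\begin{equation}\label{eq:theta}
\theta_{r,\ell}^t=\sqrt{W_{rc}}\,\xi_{r,\ell}\zeta_r^t+e_{r,\ell},\qquad\text{with }\big\langle\|e_{r,\ell}\|^2\big\rangle_c\to0.
\end{equation}

Fix an outcome. The matrices $\zeta_r^t$ are bounded, so every subsequence of values of $L$ has a further subsequence along which $\zeta_r^t\to\bar\zeta_r$ for all $r$, with $\bar\zeta_r^\top\bar\zeta_r=\Phi_r^t$. Along it, \eqref{eq:S}, \eqref{eq:lln} and \eqref{eq:theta} give, in block $c$,
\begin{equation}\label{eq:joint}
(x_\ell,\xi_\ell,s_\ell^t)\Rightarrow(\bar x,\bar\xi,\bar x+g_c),\qquad
g_c=\sum_r\sqrt{W_{rc}}\,\bar\xi_r\bar\zeta_rQ_{rc}^t .
\end{equation}
By the second identity in \eqref{eq:Q}, $g_c\sim\normal(0,T_c^t)$ whatever the limits $\bar\zeta_r$ are. Therefore $(x_\ell,s_\ell^t)\Rightarrow(\bar x,\bar x+g_c^t)$ along the full sequence.

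Since $g_c^t$ has a density, the portmanteau theorem gives \eqref{eq:se} whenever each $\varphi(x,\cdot)$ is continuous almost everywhere. For other $\varphi$, \eqref{eq:se} is Lemma \ref{lem:borel} below. Taking $\varphi$ to be an entry of $\eta_{t,c}'$, we get, almost surely,
\begin{equation}\label{eq:B}
B_r^t\to\bar B_r:=\kappa\sum_cW_{rc}Q_{rc}^t\,\E[\eta_{t,c}'(\bar x+g_c^t)]^\top.
\end{equation}

\medskip\noindent\emph{(ii) The memory term cancels.}
Let $t<t_*$. As $\eta_{t,c}$ is Lipschitz, $\langle(u_\ell^{t+1})^\top u_\ell^{t+1}\rangle_c\to\Psi_c^{t+1}$. So \eqref{eq:gram} gives the first half of $\mc H_{t+1}$. Along any subsequence as in \eqref{eq:joint}, Stein's identity \eqref{eq:stein} gives
\[
\big\langle\xi_{r,\ell}^\top u_\ell^{t+1}\big\rangle_c\to\E\big[\bar\xi_r^\top(\bar x-\eta_{t,c}(\bar x+g_c))\big]
=-\sqrt{W_{rc}}\,\bar\zeta_rQ_{rc}^t\,\E[\eta_{t,c}'(\bar x+g_c^t)]^\top.
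\]
By \eqref{eq:B}, the right side of \eqref{eq:zeta} at iteration $t+1$ then tends to $-\bar\zeta_r\bar B_r+\bar\zeta_r\bar B_r=0$. The limit does not depend on the subsequence, so the second half of $\mc H_{t+1}$ holds. \qed

\subsection{Arbitrary Borel test functions}\label{sec:borel}
This subsection is needed for the theorems only if a Jacobian or a decision rule is discontinuous on a set of positive measure.

\begin{lem}\label{lem:borel}
If $\mc H_0,\dots,\mc H_t$ hold almost surely, then \eqref{eq:se} holds almost surely at iteration $t$ for each bounded Borel $\varphi$.
\end{lem}

\begin{proof}
We show that few users can fall in a set of small volume. A symbol without its iteration index now stands for iterations $0,\dots,t$ placed side by side. Thus $F_r=[F_r^0,\dots,F_r^t]$, and likewise for $Z_r,\zeta_r,\Theta_r,U$ and their rows. A superscript $<t$ denotes the same object for iterations $0,\dots,t-1$. Let $\theta_\ell=(\theta_{r,\ell})_{r\in[\R]}$. We say \emph{eventually} for ``almost surely, for all large $L$''. Steps 1--3 are proved together by induction on $t$. For $t=0$, the objects with superscript $<t$ are empty.

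\medskip\noindent\emph{Step 1: In block $c$, $(x_\ell,\theta_\ell)\Rightarrow(\bar x,\bar\theta_c)$. The components of $\bar\theta_c$ are independent of each other and of $\bar x$, with laws $\normal(0,W_{rc}\bar\Phi_r)$ for deterministic matrices $\bar\Phi_r$.}

By \eqref{eq:S}, $u_\ell=\psi_c(x_\ell,\theta_\ell^{<t})$ for a fixed Lipschitz map $\psi_c$. By the induction hypothesis, $u_\ell\Rightarrow\bar u_c:=\psi_c(\bar x,\bar\theta_c^{<t})$. With $J=[I_d,\dots,I_d]$, it follows that
\begin{equation}\label{eq:barPhi}
F_r^\top F_r\to\bar\Phi_r:=\sigma^2J^\top J+\kappa\sum_cW_{rc}\E[\bar u_c^\top\bar u_c].
\end{equation}
By $\mc H_0,\dots,\mc H_t$, also $\zeta_r^\top\zeta_r\to\bar\Phi_r$. Now apply \eqref{eq:theta} and the subsequence argument that follows it.

\medskip\noindent\emph{Step 2: Eventually, all rows of $F_r$, $Z_r$ and $\Theta_r$ lie in the row space $\mc S_r$ of $\bar\Phi_r$.}

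By \eqref{eq:barPhi}, $\mc S_r$ contains the rows of $J$. Fix $c$ with $W_{rc}>0$. Then $\bar u_c\in\mc S_r$ almost surely, again by \eqref{eq:barPhi}. By continuity, $\psi_c$ maps into $\mc S_r$ the whole support of $(\bar x,\bar\theta_c^{<t})$, which is
\[
\mc X\times\prod_{r'}\sqrt{W_{r'c}}\,\mc S_{r'}^{<t}.
\]
For $\ell\in\mc L_c$, the point $(x_\ell,\theta_\ell^{<t})$ lies in this support. This follows from the induction hypothesis, together with $\theta_{r',\ell}=0$ when $W_{r'c}=0$. Hence $u_\ell\in\mc S_r$, and the rows of $F_r$, $M_rF_r$ and $D_r^2U$ lie in $\mc S_r$.

Next let $z=(z^0,\dots,z^{t-1})\in\mc S_r^{<t}$ be a row of $Z_r^{<t}$. Moving $\theta_{r,\ell}^{<t}$ in the direction $z$ keeps the point in the support. By Step 3 for earlier iterations, we may differentiate $\psi_c$ in this direction. This gives
\[
\Big(0,\ z^0Q_{rc}^0\,\eta_{0,c}'(s_\ell^0)^\top,\ \dots,\ z^{t-1}Q_{rc}^{t-1}\,\eta_{t-1,c}'(s_\ell^{t-1})^\top\Big)\in\mc S_r .
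\]
Averaging over $\ell$, and summing over $c$ with weights $W_{rc}$, we get $(0,z^0B_r^0,\dots,z^{t-1}B_r^{t-1})\in\mc S_r$. By \eqref{eq:Z}, the rows of $Z_r$ lie in $\mc S_r$. So do those of $\Theta_r=A_r^\top Z_r-D_r^2U$.

\medskip\noindent\emph{Step 3: A density bound holds, and eventually $\eta_{t,c}$ is differentiable at $s_\ell^t$ for all $c$ and $\ell\in\mc L_c$.}

Call $i\le(t+1)d$ \emph{free for $r$} if, on $\mc S_r$, the $i$th coordinate is not a linear function of the earlier ones. The free coordinates parametrize $\mc S_r$, and the submatrix of $\bar\Phi_r$ that they index is positive definite. By Step 2 and \eqref{eq:barPhi}, eventually the following two statements hold.
\begin{itemize}
\item If $i$ is not free, then $p_{r,i}$ is a spare coordinate vector.
\item If $i$ is free, then $p_{r,i}$ is a combination of the free columns of $F_r$, with coefficients that have deterministic limits, and $\rho_{r,i}:=p_{r,i}^\top f_{r,i}$ has a positive deterministic limit.
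\end{itemize}
For a set $\mc I\subset[L]$ with $|\mc I|\le\delta L$, and any $\beta>0$, the squared entries of $p_{r,1},\dots,p_{r,i}$ in the rows $\mc I$ therefore sum to at most a constant times
\[
\frac1L\sum_{\ell\in\mc I}\|u_\ell\|^2\le\delta\beta+\frac1L\sum_{\ell=1}^L(\|u_\ell\|^2-\beta)_+ .
\]
Since $u_\ell\Rightarrow\bar u_c$ in each block, we can choose $\beta$ and then $\delta$ so that this sum of squares is eventually below $1/2$. The $\mc I\times\mc I$ submatrix of $\Pi_{r,i}$ is then at least $I/2$. So there is a constant $a>0$ for which the following event $\mc A_i\in\mc G_i$ occurs eventually:
\[
m^{-1}\chi_{r,i}^2\rho_{r,i}^2\,(\Pi_{r,i})_{\mc I\mc I}\succeq aI\quad\text{whenever $i$ is free for $r$, $\mc I\subset[L]$ and $|\mc I|\le\delta L$.}
\]

By \eqref{eq:Z}, column $i$ of $Z_r$ is $\mc G_i$-measurable, lies in the span of $v_{r,1},\dots,v_{r,i}$, and has coefficient $\chi_{r,i}\rho_{r,i}$ on $v_{r,i}$. By \eqref{eq:bartlett}, column $i$ of $\Theta_r$ is then a $\mc G_i$-measurable vector plus $m^{-1/2}\chi_{r,i}\rho_{r,i}D_r$ times the first $L$ entries of $\Pi_{r,i}\gamma_{r,i}$. Suppose that $i$ is free for $r$, that $W_{rc}>0$, and that $\mc I\subset\mc L_c$ with $|\mc I|\le\delta L$. On $\mc A_i$, the entries of this column in $\mc I$ have a conditional density, given $\mc G_i$, of at most $(2\pi aW_{rc})^{-|\mc I|/2}$. The columns for different $r$ are conditionally independent, and all earlier columns are $\mc G_i$-measurable.

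For $\ell\in\mc L_c$, let $\theta_\ell^*\in\reals^q$ collect the free coordinates of $\theta_{r,\ell}$ over all $r$ with $W_{rc}>0$. Integrating out the columns from last to first, we find a constant $b$ such that, for all Borel $\mc B\subset\reals^q$ and all $\mc I$ as above,
\begin{equation}\label{eq:density}
\prob\Big(\bigcap_i\mc A_i\cap\{\theta_\ell^*\in\mc B\text{ for all }\ell\in\mc I\}\Big)\le\big(b\,\mathrm{vol}(\mc B)\big)^{|\mc I|}.
\end{equation}

By Step 1, $(x_\ell,\theta_\ell^*)\Rightarrow(\bar x,\bar\theta^*)$, where $\bar\theta^*$ is a non-degenerate Gaussian vector independent of $\bar x$. By Step 2 and \eqref{eq:S}, eventually $s_\ell^t=x_\ell+\theta_\ell^*\Lambda$ for all $\ell\in\mc L_c$, with a fixed matrix $\Lambda$. Part (i) of Section \ref{sec:induction} showed that $(x_\ell,s_\ell^t)\Rightarrow(\bar x,\bar x+g_c^t)$. Hence $\bar\theta^*\Lambda\sim\normal(0,T_c^t)$, and $\Lambda$ has rank $d$. The set of $\theta$ such that $\eta_{t,c}$ is not differentiable at $x+\theta\Lambda$ for some $x\in\mc X$ therefore has volume zero. By \eqref{eq:density} with $|\mc I|=1$, eventually no $\theta_\ell^*$ lies in it. This closes the induction.

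\medskip\noindent\emph{Step 4: Conclusion.}
Let $|\varphi|\le1$ and $0<\epsilon<\delta$. By the theorems of Lusin and Tietze, there is a continuous $\tilde\varphi$ with $|\tilde\varphi|\le1$ such that $\tilde\varphi(x,\theta)=\varphi(x,x+\theta\Lambda)$ for all $x\in\mc X$ and all $\theta$ outside a Borel set $\mc B$ of arbitrarily small volume. Choose it so that
\[
b\,\mathrm{vol}(\mc B)\le4^{-1/\epsilon}\qquad\text{and}\qquad\prob(\bar\theta^*\in\mc B)\le\epsilon .
\]
Sum \eqref{eq:density} over the at most $2^L$ sets $\mc I\subset\mc L_c$ of size $\lceil\epsilon L\rceil$. The total is at most $2^{-L}$ for large $L$. So eventually at most $\epsilon L$ users in $\mc L_c$ have $\theta_\ell^*\in\mc B$. Since $\langle\tilde\varphi(x_\ell,\theta_\ell^*)\rangle_c\to\E\,\tilde\varphi(\bar x,\bar\theta^*)$, almost surely
\[
\limsup_{L\to\infty}\Big|\big\langle\varphi(x_\ell,s_\ell^t)\big\rangle_c-\E\,\varphi(\bar x,\bar x+g_c^t)\Big|\le2(\C+1)\epsilon .
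\]
Let $\epsilon\to0$ along a sequence.
\end{proof}

\section{Discussion and future directions}
Two features of the problem keep the proof short. The channel noise is Gaussian, so it can be absorbed into the design matrix. The residual update is linear, so the residuals are described by the small matrices $\zeta_r^t$ and their empirical distribution is never needed. The outer code enters only through the fact that the rows of $X$ are i.i.d.\ on a finite set.

The argument uses the Gaussian law of the design in an essential way, and does not cover binary signature sequences. It also keeps $d$ and the number of iterations fixed. A quantitative version of \eqref{eq:zeta} that lets the length of the outer code grow with the number of users would be of interest, since the LDPC codes used in \cite{LHV} have lengths in the hundreds.

\end{document}
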